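\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Xb}{\bar{\mathbf{X}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\Rloo}{R_{\rm loo}}
\newcommand{\Lp}[2]{\left\Vert #1\right\Vert_{L^{#2}}}

\title{Towards Exact Generalization Gaps of Graph Neural Networks:\\ Exponential Tails from Mean-Square Stability}
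\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharpest stability bounds for generalization ask that changing one training example barely moves the loss at every point. Graph neural networks (GNNs) violate this condition, because one label can change the predictions at neighboring nodes. Averaging the squared changes over all pairs of examples is classically enough to bound a variance. We prove that the same average controls every moment, with optimal growth in the moment and no logarithm of the sample size. In particular, a bounded average gives exponential tails, in both inductive and transductive learning. We apply this to smooth nonlinear GNNs with a bounded first activation, trained for a bounded horizon by SGD, momentum or Adam on arbitrary features and labels. With $m$ training nodes and with probability $1-\delta$, the generalization gap equals the mean self-influence of the training nodes up to $\mathcal{O}(\log(1/\delta)/\sqrt m)$. This estimate is two-sided and independent of the feature dimension. It remains valid when the gap is of constant order.
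\end{abstract}

\section{Introduction}
Node classification is a central application of GNNs. The learner sees a graph, the features of all nodes and the labels of a random subset, and it predicts the remaining labels. Popular models include GCN \cite{kipf}, GCNII \cite{gcnii}, SGC \cite{sgc}, APPNP \cite{appnp} and GPR-GNN \cite{gpr}. Tang and Liu \cite{tang} proved high probability bounds on the generalization gap of these models under SGD. They left open the problems of removing the parameter dimension, finding a matching lower bound, and treating momentum and adaptive learning rates.

Behind these problems is the question of what the gap of a trained GNN actually is. Existing tools meet three obstacles. First, the gap need not be small. On Cora and Citeseer the feature dimension is comparable to the number of nodes, and the loss gaps of GCN reported in \cite{tang} are $0.30$ and $0.77$. An upper bound cannot determine such values. Second, algorithmic stability is free of the dimension, but its sharp high probability form \cite{fv,bkz} needs \emph{uniform} stability. On a sparse graph, one label may change the loss of a neighbor by a constant. Third, stability on average tolerates such local effects, but the classical theory \cite{rw,dw,be} turns it only into a second moment bound. The resulting dependence on $1/\delta$ is polynomial.

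In this work we remove the third obstacle and use the result to overcome the other two. Consider the matrix whose $(i,j)$ entry is the change in the held-out loss of example $i$ when example $j$ is replaced. Uniform stability bounds its largest entry. Our main theorem shows that its Frobenius norm is enough, even if the large entries move with the data or lie in a few columns. We deduce a two-sided bound for every transductive learner. We then bound this norm along the training of nonlinear GNNs, using only the spectral norm of the feature matrix. This identifies the gap with a quantity computable from the training labels. For short horizons we also evaluate that quantity in terms of the graph and the architecture.

\section{Related Work}

\subsection{Generalization Analysis of GNNs}
\textbf{Upper bounds.} Transductive Rademacher complexity is applied to GNNs in \cite{oono,esser,tang,fourier}. Recent transductive bounds also use optimal transport \cite{park} and localization \cite{yang}. Uniform stability is used in \cite{verma,cong}, and its transductive form is due to \cite{ep}. These works bound the gap from above.

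\textbf{Exact results.} The authors in \cite{shi,dz} compute the error of linear graph convolutions on block models by the replica method. Outside graphs, leave-one-out estimates are known to be consistent for high-dimensional linear models with random independent features \cite{rad,patil}. In our results for GNNs, the graph, the features and the labels are deterministic.

\subsection{Algorithmic Stability}
\textbf{Second moment bounds.} These go back to Rogers and Wagner \cite{rw} and Devroye and Wagner \cite{dw}. Mean-square stability and loss stability \cite{kale,kumar} are expectations of averages like the one used here.

\textbf{Exponential bounds.} Consider $N$ examples and a $\gamma$-uniformly stable learner. Improving on \cite{be}, Feldman and Vondr\'ak \cite{fv} and then Bousquet, Klochkov and Zhivotovskiy \cite{bkz} reached the bound $\mathcal{O}(\gamma\log N\log(1/\delta)+\sqrt{\log(1/\delta)/N})$. The latter work asks whether $\log N$ is necessary. We recall a 2026 preprint that removes it for uniformly stable learners, also passing to the cube through two copies of the sample. We could not consult that preprint, and we claim no priority for this special case or this reduction. Other extensions allow rare failures of stability \cite{kn}, use high moments of individual entries \cite{ams,yuan}, or let $\gamma$ depend on the replaced example \cite{fan}. We know of no earlier exponential bound in terms of the Frobenius norm alone.

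\textbf{Techniques.} Theorem~\ref{main} extends a variance bound to all moments, as \cite{bblm} does for the Efron--Stein inequality. It is a product-space counterpart of Meyer's inequality for the Gaussian divergence \cite{meyer}. Related Riesz transform estimates on the cube are due to Lust-Piquard \cite{lp}, and we do not use them. Our proof uses a dyadic decomposition, as do \cite{fv,bkz}. It combines this with the entropy identity behind the pinning lemma \cite{montanari,rt} and with Garsia's energy inequality \cite{garsia}.

\section{Preliminaries}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Vert\cdot\Vert$ for the spectral norm, and $\Vert\cdot\Vert_\infty$ for the largest absolute row sum. For a random variable, $\Lp{Y}{p}=(\E|Y|^p)^{1/p}$. Logarithms are natural.

Fix an undirected graph on $[n]$, a feature matrix $\mathbf X\in\R^{n\times d}$, and labels $y_j$ in a finite set. Let $\At$ be the symmetrically normalized adjacency matrix with self-loops, so $\Vert\At\Vert=1$. Let $n=m+u$ with $2\le m\le u$. The training set $S$ is a uniformly random $m$-subset of $[n]$.

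A learner trained with the labels of $J\subseteq[n]$ has loss $\ell(J;z)$ at node $z$. Its internal randomness is independent of $S$, and we condition on it. The training, test and leave-one-out errors are
\[
R_m=\frac1m\sum_{a\in S}\ell(S;a),\qquad R_u=\frac1u\sum_{z\notin S}\ell(S;z),\qquad \Rloo=\frac1m\sum_{a\in S}\ell(S\setminus a;a).
\]
The \emph{mean self-influence} $\cI=\Rloo-R_m$ is the average amount by which the label of a training node lowers its own loss. It involves no test label.

\begin{definition}\label{beta}
Draw $a_1,\dots,a_m,b_1,\dots,b_m$ from $[n]$ uniformly without replacement. Put $S=\{a_1,\dots,a_m\}$ and $S^j=(S\setminus a_j)\cup\{b_j\}$. The \emph{mean-square stability} of the learner is the random variable $\beta\ge0$ with
\[
\beta^2=\frac1{m^2}\sum_{i\ne j}\sum_{z\in\{a_i,b_i\}}\big(\ell(S\setminus a_i;z)-\ell(S^j\setminus a_i;z)\big)^2+\frac1{mu}\sum_{a\in S}\sum_{z\notin S}\big(\ell(S;z)-\ell(S\setminus a;z)\big)^2 .
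\]
\end{definition}

We now describe the networks. Let $\Xb\in\R^{n\times d}$ be a fixed input, such as $\mathbf X$ or $g(\At)\mathbf X$, and fix a positive number $\Omega\ge\Vert\Xb\Vert$. The parameters are $\w=(\W,\theta)$, where $\W\in\R^{d\times h}$ is the input layer and $\theta$ collects all other weights. For $l\in[L]$,
\begin{equation}\label{net}
\bH^{(0)}_{j*}=\sigma_0\big((\Xb\W)_{j*}\big),\qquad \bH^{(l)}_{j*}=\phi_l\big(\theta,\bH^{(l-1)}_{j*},(\At\bH^{(l-1)})_{j*}\big),\qquad \ell_j(\w)=\psi_{y_j}\big(\bH^{(L)}_{j*}\big).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (SGD with momentum on a training set $J$)

\textbf{Input:} $\w^{(0)}=\w^{(1)}$, momentum $\rho\in[0,1)$, learning rates $\eta_t',\eta_t\ge0$, and batch weights $\omega_{t,j}\in[0,1]$, none depending on $J$.

For $t=1,\dots,T$, put $\hat R_t=\frac1m\sum_{j\in J}\omega_{t,j}\ell_j$ and
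\[
\w^{(t+1)}=\w^{(t)}-\big(\eta_t'\nabla_{\W}\hat R_t(\w^{(t)}),\ \eta_t\nabla_\theta\hat R_t(\w^{(t)})\big)+\rho\,(\w^{(t)}-\w^{(t-1)}).
\]
\textbf{Output:} $\ell(J;z)=\ell_z(\w^{(T+1)})$.
\end{minipage}}
\end{center}
The \emph{horizon} of training is
\begin{equation}\label{tau}
\tau=\sum_{t=1}^T\tau_t,\qquad \tau_t=\frac{\max\{\eta_t'\Omega^2,\ \eta_t n\}}{(1-\rho)\,m}.
\end{equation}

\subsection{Assumptions}
The following assumptions are used only in Section~\ref{cases}.

\begin{assumption}\label{smooth}
The maps $\sigma_0$, $\phi_l$ and $\psi_y$ are $C^3$. The map $\sigma_0$ and its first three derivatives are bounded.
\end{assumption}

\begin{assumption}\label{bounded}
There is $c_W$ such that $|\theta^{(t)}|\le c_W$ for all $t$ and all training sets of size $m$ or $m-1$.
\end{assumption}

\begin{remark}
One may take $\sigma_0=\tanh$, or the normalization $z\mapsto z/\sqrt{1+|z|^2}$. Later activations may be unbounded, such as GELU, and $\psi_y$ may be the cross-entropy. Assumption~\ref{bounded} is the bounded weight assumption of \cite{tang}, imposed on $\theta$ only. The norm of $\W$ is unrestricted, which allows the network to memorize.
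\end{remark}

\begin{remark}
Suppose that $m\asymp n$, that the rows of $\Xb$ have unit norm, and that each batch holds a constant fraction of the nodes. Since $\Vert\Xb\Vert^2\le n$, a bounded sum of learning rates gives a bounded horizon. For nearly isotropic features with $d\asymp n$ we have $\Vert\Xb\Vert=\mathcal{O}(1)$. A bounded horizon then allows $\sum_t\eta_t'$ to be of order $m$.
\end{remark}

\section{Theoretical Results}
Section~\ref{general} treats arbitrary learners, and Section~\ref{cases} treats GNNs. All proofs are in the Appendix.

\subsection{General Results of Mean-Square Stability}\label{general}
In this part $C$ is a universal constant. Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates, and let $Z'$ be an independent copy. Write $Z^i$ and $Z^{ij}$ for $Z$ with the indicated coordinates taken from $Z'$. Our main result is the following inequality.

\begin{theorem}\label{main}
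Let $g_1,\dots,g_N$ be integrable functions with $\E[g_i(Z)\mid (Z_j)_{j\ne i}]=0$. Define $U,V\ge0$ by
\[
U^2=\sum_i\big(g_i(Z)-g_i(Z^i)\big)^2,\qquad V^2=\sum_{i\ne j}\big(g_i(Z)-g_i(Z^i)-g_i(Z^j)+g_i(Z^{ij})\big)^2 .
\]
Then for every $p\ge2$,
\[
\Big\Vert\sum_{i=1}^Ng_i(Z)\Big\Vert_{L^p}\le\sqrt p\,\Lp{U}{p}+Cp\,\Lp{V}{2p}.
\]
\end{theorem}

\begin{remark}
In inductive learning, $g_i$ is the loss at $Z_i$ of the model trained without $Z_i$, minus the risk of that model. Suppose $|g_i|\le1$ and changing any other coordinate moves $g_i$ by at most $\gamma$. Then $U\le2\sqrt N$ and $V\le2\gamma N$, and we obtain the generalization bound of \cite{bkz} without $\log N$.

The theorem gives much more when the influences are uneven. Suppose each example moves $\mathcal{O}(1)$ of the $g_i$ by a constant and all the others by order $N^{-1/2}$. Uniform stability is then of order one. The sum $\sum_ig_i$ may have differences of order $\sqrt N$, so McDiarmid's inequality is also vacuous. But $V=\mathcal{O}(\sqrt N)$, and Theorem~\ref{main} gives $N^{-1}\sum_ig_i=\mathcal{O}(\log(1/\delta)/\sqrt N)$.
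\end{remark}

The factor $p$ cannot be improved, even when $U$ and $V$ are bounded.

\begin{proposition}\label{sharp}
For every $C_1>0$ there is $c>0$ such that, for arbitrarily large $p$, some functions as in Theorem~\ref{main} satisfy
\[
\Big\Vert\sum_ig_i(Z)\Big\Vert_{L^p}\ge C_1\sqrt p\,\Lp{U}{\infty}+cp\,\Lp{V}{\infty}>0 .
\]
\end{proposition}

\begin{remark}
Some control of $V$ beyond its second moment is also necessary. Let the $Z_i$ be uniform modulo $q$, and let $g_i=\mathbf 1\{\sum_jZ_j=0\}-1/q$. Then $U\le\sqrt N$ and $\Lp{V}{2}\le4N/\sqrt q$. Yet $\sum_ig_i=N(1-1/q)$ with probability $1/q$.
\end{remark}

Our second result is the transductive form of the inequality.

\begin{theorem}\label{trans}
Consider any learner with losses in $[0,1]$. Let $\delta\in(0,e^{-2}]$ and $p=\log(1/\delta)$. With probability at least $1-\delta$,
\[
\big|(R_u-R_m)-\cI\big|\le e\sqrt{\frac pm}+Cp\,\Lp{\beta}{2p}.
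\]
\end{theorem}

\begin{remark}
The relation between $\Rloo$ and $R_u$ in expectation is classical. Theorem~\ref{trans} establishes it for the observed split with high probability. Since $\beta$ also averages over the replaced node, a few hubs may affect every prediction. The next result illustrates this.
\end{remark}

\begin{corollary}\label{knn}
Let $1\le k<m$, and let each node $z$ have a fixed strict ranking of the other nodes. Suppose that, for $z\notin J$, the loss $\ell(J;z)\in[0,1]$ depends on $J$ only through its $k$ nodes ranked highest by $z$. With $\delta$ and $p$ as above, with probability at least $1-\delta$,
\[
|R_u-\Rloo|\le Cp\sqrt{(k+p)/m}.
\]
\end{corollary}

This covers nearest neighbor rules in any graph metric or fixed embedding. The classical exponential bounds for such rules have constants exponential in the ambient dimension \cite{dw,dgl}. Corollary~\ref{knn} involves neither a dimension nor a degree.

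\subsection{Case Study of Popular GNNs}\label{cases}
Write $\mathcal F$ for the following data: the maps $\sigma_0,\phi_l,\psi_y$ (and hence the depth and hidden widths), $c_W$, and an upper bound on $\Vert\At\Vert_\infty$.

\begin{theorem}\label{gnn}
Suppose Assumptions~\ref{smooth} and \ref{bounded} hold, and the network \eqref{net} is trained by Algorithm 1. There is $K$, depending only on $\mathcal F$ and $\tau$, with the following properties.
\begin{itemize}
\item[(a).] We always have $\beta\le K/\sqrt m$. For $\delta\in(0,e^{-2}]$, with probability at least $1-\delta$,
\[
\cI-\frac{K\log(1/\delta)}{\sqrt m}\ \le\ R_u-R_m\ \le\ \cI+\frac{K\log(1/\delta)}{\sqrt m}.
\]
\item[(b).] If the rows of $\Xb$ have norm at most $c_X$, then $|\cI|\le K(c_X^2/\Omega^2+1/n)$.
\item[(c).] Part (a) also holds for Adam \cite{adam}, with denominator offsets $\epsilon'\ge\Omega/m$ for $\W$ and $\epsilon\ge\sqrt n/m$ for $\theta$. In this case $\tau$ is computed from the rates $\eta_t'/\epsilon'$ and $\eta_t/\epsilon$ with $\rho=0$. The constant $K$ then also depends on $T$ and on the two averaging parameters in $(0,1)$.
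\end{itemize}
\end{theorem}

\begin{remark}
The upper and lower bounds in (a) have the same leading term on each instance. The constant is independent of $n$, $d$ and the labels, so heterophilous graphs are included. The order $m^{-1/2}$ is unavoidable. An untrained network has $\cI=0$, and its gap fluctuates at this order when its losses have variance bounded below. Part (b) is a standard stability computation \cite{hrs}. Together with (a), it bounds the gap without reference to $d$.
\end{remark}

The five models studied in \cite{tang} have the form \eqref{net} once their activations satisfy Assumption~\ref{smooth}.

\textbf{GCN.} Take $\Xb=\At\mathbf X$ and let $\sigma_0$ be the first activation. Each $\phi_l$ multiplies its last argument by a weight matrix and, except at the output, applies an activation.

\textbf{GCNII.} Take $\Xb=\mathbf X$ and carry $\bH^{(0)}$ in extra channels. The initial residual and the identity mapping are then part of $\phi_l$.

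\textbf{SGC.} Take $\Xb=\At^2\mathbf X$. This model has no activation, so we insert $\sigma_0$ after the input layer.

\textbf{APPNP and GPR-GNN.} Take $\Xb=\mathbf X$. After the multilayer perceptron, each layer stores the current propagated signal and a running weighted sum. For GPR-GNN the weights of this sum are part of $\theta$.

For short horizons the self-influence has a closed form. Its leading term is the gradient score used for data attribution in \cite{tracin}.

\begin{proposition}\label{short}
In Theorem~\ref{gnn}, let $\rho=0$, all $\omega_{t,j}=1$, and $\tau\le1$. Then, with a constant depending only on $\mathcal F$,
\[
\cI=\frac1{m^2}\sum_{i\in S}\sum_{t=1}^T\Big(\eta_t'\big|\nabla_{\W}\ell_i(\w^{(1)})\big|^2+\eta_t\big|\nabla_\theta\ell_i(\w^{(1)})\big|^2\Big)+\mathcal{O}(\tau^2).
\]
\end{proposition}

For example, take one-hot features and a filter with $\Vert g(\At)\Vert\le1=\Omega$. Use the logits $\tanh(g(\At)\W)$, the cross-entropy with $q$ classes, $\W^{(1)}=0$ and $\eta_t=0$. Then $|\nabla_{\W}\ell_i(\w^{(1)})|^2=(1-1/q)|g(\At)_{i*}|^2$. Theorem~\ref{gnn}, Proposition~\ref{short} and Hoeffding's inequality give, with probability at least $1-\delta$,
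\[
R_u-R_m=\Big(1-\frac1q\Big)\frac{{\rm tr}\,g(\At)^2}{n}\,\tau+\mathcal{O}\Big(\tau^2+\frac{\log(1/\delta)}{\sqrt m}\Big).
\]
Here the filter enters through its mean squared spectral response. For $g(\At)=\At$ on a $k$-regular graph, this equals $1/(k+1)$. For fixed $k$ and small fixed $\tau$ the gap therefore does not vanish as $n$ grows, and its leading term decreases with the degree. The graph factor $\Vert\At\Vert_\infty$ in \cite{tang} equals one on all these graphs.

\section{Discussion and Conclusion}
We have shown that a mean-square average of influences can replace uniform stability in high probability generalization bounds. For smooth GNNs, this determines the gap up to the sampling error, without any model for the graph or the data.

Several limitations remain. (1) Our bound on $K$ is doubly exponential in $\tau$ and depends on the hidden widths. Theorem~\ref{gnn} is therefore a statement about rates at a fixed horizon, and not a numerical certificate. Small batches enlarge the horizon needed for the same progress. (2) Assumption~\ref{smooth} excludes ReLU and the H\"older smooth activation of \cite{tang}. Theorem~\ref{trans} applies to those networks, but we have not bounded $\beta$ for them. (3) We do not know whether $\Lp{V}{2p}$ can be replaced by $\Lp{V}{p}$ in Theorem~\ref{main}.

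\appendix

\section{Notations and Lemmas}
Let $\varepsilon$ be uniform on $\{\pm1\}^N$. We use three standard facts.
\begin{itemize}
\item (Gibbs variational formula.) $\log\E e^{f(\varepsilon)}=\max_\nu\{\E_\nu f-\cH(\nu)\}$, where $\nu$ ranges over laws on the cube and $\cH(\nu)$ is the relative entropy of $\nu$ with respect to the uniform law.
\item (Pinsker.) Two laws on $\{\pm1\}$ with means $a$ and $b$ have relative entropy at least $(a-b)^2/2$.
\item (Khintchine.) $\Lp{\sum_ic_i\varepsilon_i}{p}\le\sqrt p\,|c|$ for $p\ge2$.
\end{itemize}
Let $\chi_A=\prod_{i\in A}\varepsilon_i$, and let $P_s$ be the linear operator with $P_s\chi_A=s^{|A|}\chi_A$. Put $\partial_jf=(f|_{\varepsilon_j=1}-f|_{\varepsilon_j=-1})/2$.

A \emph{face field} is a matrix-valued function $M$ on the cube, with zero diagonal, such that $M_{ij}$ depends on neither $\varepsilon_i$ nor $\varepsilon_j$. Define
\[
\cT M=\sum_{i\ne j}\varepsilon_i\varepsilon_j\int_0^1P_sM_{ij}\,\mathrm ds .
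\]

\begin{lemma}\label{l2}
Every face field satisfies $\E(\cT M)^2\le2\,\E|M|^2$.
\end{lemma}
\begin{proof}
The coefficient of $\chi_A$ in $\cT M$ is zero if $|A|<2$. Otherwise it is $(|A|-1)^{-1}\sum_{i\ne j\in A}\widehat{M_{ij}}(A\setminus\{i,j\})$. By Cauchy--Schwarz, its square is at most $|A|/(|A|-1)\le2$ times the sum of the squared Fourier coefficients in this sum. Sum over $A$ and apply Parseval's identity.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{key}
Let $M$ be a face field with $|M|\le1$ everywhere. Then $\E\exp(\pm\cT M/31)\le e$.
\end{lemma}
\begin{proof}
Fix a law $\nu$ and put $\cH=\cH(\nu)$. By the variational formula it suffices to prove
\begin{equation}\label{goal}
|\E_\nu\cT M|\le31(\cH+1).
\end{equation}
Let $Y\sim\nu$. Independently, let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $[0,1]$. The coordinates revealed at time $s$ form the set $A_s=\{i:\zeta_i\le s\}$.

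\textbf{Part A: passing to increments.} For $s\in[0,1]$, let $M^s(y)$ be the \emph{uniform} average of $M$ over the points that agree with $y$ on $A_s$. Put $M^s=0$ for $s<0$. Then $|M^s|\le1$, and averaging $M^s(y)$ over $\zeta$ gives $P_sM(y)$ for $s\in[0,1]$. Define
\[
f(s)=\sum_{i\ne j}\E\big[Y_iY_jM^s_{ij}(Y)\big],\qquad D^s=M^s(Y)-M^{2s-1}(Y).
\]
We have $\E_\nu\cT M=\int_0^1f(s)\,\mathrm ds$ and $\int_0^1f(2s-1)\,\mathrm ds=\frac12\int_0^1f(s)\,\mathrm ds$. Hence
\begin{equation}\label{incr}
\E_\nu\cT M=2\int_0^1\sum_{i\ne j}\E\big[Y_iY_jD^s_{ij}\big]\,\mathrm ds .
\end{equation}
Note that $|D^s|\le2$. Since $M$ is a face field, $D^s_{ij}$ is measurable with respect to $\mathcal G^s_{ij}=\sigma(\zeta,Y_{A_s\setminus\{i,j\}})$.

\textbf{Part B: entropy identities.} For $A\subseteq[N]$, let $k(A)=|A|\log2-H(Y_A)$, where $H$ is Shannon entropy. The polynomial $\Phi(s)=\E\,k(A_s)$ has $\Phi(0)=0$ and $\Phi(1)=\cH$. Its first and second derivatives are the sums of the expected first and mixed second differences of $k$. That is,
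\[
\Phi'(s)=\sum_i\big(\log2-H(Y_i\mid\zeta,Y_{A_s\setminus i})\big),\qquad \Phi''(s)=\sum_{i\ne j}I^s_{ij},
\]
where $I^s_{ij}=I(Y_i;Y_j\mid\mathcal G^s_{ij})$ is conditional mutual information. Let $\mu^s_i=\E[Y_i\mid\zeta,Y_{A_s\setminus i}]$. Pinsker's inequality gives $\E|\mu^s|^2\le2\Phi'(s)$. Therefore
\begin{equation}\label{budget}
\int_0^1\E|\mu^s|^2\,\mathrm ds\le2\cH,\qquad \int_0^1(1-s)\Phi''(s)\,\mathrm ds=\cH-\Phi'(0)\le\cH .
\end{equation}

\textbf{Part C: replacing $Y$ by $\mu^s$.} Fix $s$ and $i\ne j$, write $\mathcal G=\mathcal G^s_{ij}$, and put
\[
a=\E[Y_i\mid\mathcal G],\quad a'=\E[Y_i\mid\mathcal G,Y_j],\quad b=\E[Y_j\mid\mathcal G],\quad b'=\E[Y_j\mid\mathcal G,Y_i].
\]
By Pinsker's inequality, $\E(a'-a)^2$ and $\E(b'-b)^2$ are at most $2I^s_{ij}$. Since $D^s_{ij}$ is $\mathcal G$-measurable,
\[
\E[D^s_{ij}Y_iY_j]=\E[D^s_{ij}\,ab]+\E[D^s_{ij}(a'-a)Y_j].
\]
Moreover, $\mu^s_i$ equals $a'$ if $j\in A_s$ and equals $a$ otherwise, and similarly for $\mu^s_j$. Thus $|ab-\mu^s_i\mu^s_j|\le|a'-a|+|b'-b|$. It follows that
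\[
\big|\E[D^s_{ij}(Y_iY_j-\mu^s_i\mu^s_j)]\big|\le3\sqrt{2I^s_{ij}\,\E(D^s_{ij})^2}.
\]
We also have $|\sum_{i\ne j}D^s_{ij}\mu^s_i\mu^s_j|\le|D^s||\mu^s|^2\le2|\mu^s|^2$. Insert both bounds into \eqref{incr}. Cauchy--Schwarz in $(i,j,s)$ and \eqref{budget} give
\begin{equation}\label{almost}
|\E_\nu\cT M|\le8\cH+6\sqrt{2\cH Q},\qquad Q=\int_0^1\frac{\E|D^s|^2}{1-s}\,\mathrm ds .
\end{equation}

\textbf{Part D: summing the scales.} Substitute $s(r)=1-2^{-r}$, so that $2s(r)-1=s(r-1)$. This gives
\[
Q=(\log2)\int_0^1\E\,\Sigma_{r,\zeta}(Y)\,\mathrm dr,\qquad \Sigma_{r,\zeta}=\sum_{l\ge0}|d_l|^2,\quad d_l=M^{s(r+l)}-M^{s(r+l-1)}.
\]
Fix $r\in[0,1)$ and $\zeta$, and write $\Sigma=\Sigma_{r,\zeta}$. Under the uniform law, $(M^{s(r+l)}(\varepsilon))_{l\ge0}$ is a martingale of norm at most one for the filtration $\mathcal A_l=\sigma(\varepsilon_{A_{s(r+l)}})$. Orthogonality of its increments gives, for every $l$,
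\[
\E\Big[\sum_{l'\ge l}|d_{l'}(\varepsilon)|^2\ \Big|\ \mathcal A_l\Big]\le|d_l(\varepsilon)|^2+1\le5 .
\]
For an integer $q\ge1$ we have $\Sigma^q\le q!\sum_{l_1\le\dots\le l_q}|d_{l_1}|^2\cdots|d_{l_q}|^2$. Summing over $l_q,\dots,l_1$ in turn and conditioning yields $\E\,\Sigma(\varepsilon)^q\le q!\,5^q$. Hence $\E e^{\Sigma(\varepsilon)/10}\le2$, and the variational formula gives $\E_\nu\Sigma\le10(\cH+\log2)$.

Since $Y$ is independent of $\zeta$, we obtain $Q\le7(\cH+1)$. Now \eqref{almost} implies \eqref{goal}, because $8+6\sqrt{14}<31$.
\end{proof}

\begin{lemma}\label{moments}
There is a universal $C$ such that $\Lp{\cT M}{p}\le Cp\Lp{\,|M|\,}{2p}$ for every face field and every $p\ge2$.
\end{lemma}
\begin{proof}
Normalize so that $\Lp{\,|M|\,}{2p}=1$. Let $M^*_{ij}(\varepsilon)$ be the maximum of $|M|$ over the four points that agree with $\varepsilon$ outside $\{i,j\}$. Put $E_0=[0,1]$ and $E_k=(2^{k-1},2^k]$ for $k\ge1$. Then
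\[
M=\sum_{k\ge0}M^{(k)},\qquad M^{(k)}_{ij}=M_{ij}\mathbf 1\{M^*_{ij}\in E_k\},
\]
and each $M^{(k)}$ is a face field. If some entry of $M^{(k)}(\varepsilon)$ is nonzero, then $|M(\varepsilon)|\le2^k$. Thus $|M^{(k)}|\le2^k$ everywhere. By Lemma~\ref{key}, $F_k=2^{-k}\cT M^{(k)}$ satisfies $\Lp{F_k}{4p}\le Cp$.

Let $k\ge1$. If $M^*_{ij}\in E_k$, then $|M|\in E_k$ at one of the four points, and $M_{ij}$ has the same value at all four. Hence, by Markov's inequality,
\[
\E|M^{(k)}|^2\le4\,\E\big[|M|^2\mathbf 1\{|M|\in E_k\}\big]\le4\cdot4^k\,2^{-2p(k-1)} .
\]
Lemma~\ref{l2} gives $\Lp{F_k}{2}\le\sqrt8\,2^{-p(k-1)}$. Put $\vartheta=3/(2p-1)\in(0,1]$, so that $1/p=\vartheta/2+(1-\vartheta)/(4p)$. By H\"older's inequality,
\[
\Lp{F_k}{p}\le\Lp{F_k}{2}^{\vartheta}\Lp{F_k}{4p}^{1-\vartheta}\le Cp\,2^{-3(k-1)/2}.
\]
Therefore $\Lp{\cT M}{p}\le\sum_k2^k\Lp{F_k}{p}\le Cp$.
\end{proof}

\begin{lemma}\label{cube}
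Let $h_1,\dots,h_N$ be functions on the cube such that $h_i$ does not depend on $\varepsilon_i$. Put $\nabla h=(\partial_jh_i)_{i,j}$. For $p\ge2$,
\[
\Big\Vert\sum_i\varepsilon_ih_i\Big\Vert_{L^p}\le\sqrt p\,\Lp{\,|h|\,}{p}+Cp\,\Lp{\,|\nabla h|\,}{2p}.
\]
The same holds if $h$ also depends on randomness independent of $\varepsilon$.
\end{lemma}
\begin{proof}
The identity $f-\E f=\sum_j\varepsilon_j\int_0^1P_s\partial_jf\,\mathrm ds$ holds for each $f=\chi_A$, and hence for all $f$. Since $\nabla h$ is a face field,
\[
\sum_i\varepsilon_ih_i=\sum_i\varepsilon_i\,\E h_i+\cT(\nabla h).
\]
Apply the inequalities of Khintchine and Jensen to the first term, and Lemma~\ref{moments} to the second. For the last claim, condition on the additional randomness, take $L^p$ norms, and use Jensen's inequality again.
\end{proof}

The last lemma tracks influences through a computation. A \emph{family} consists of vectors $v,\bar v$ and $v^i,\bar v^i$, for $i\in S$, in one Euclidean space. Put $\Delta_i=v-v^i$ and $\bar\Delta_i=\bar v-\bar v^i$. We define four seminorms of a family:
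\[
\sn_1=\max_i|\Delta_i|,\qquad \sn_2=|v-\bar v|,\qquad \sn_3=\big\Vert[\Delta_i]_{i\in S}\big\Vert,\qquad \sn_4=\Big(\sum_i|\Delta_i-\bar\Delta_i|^2\Big)^{1/2}.
\]
Here $[\Delta_i]_{i\in S}$ is the matrix with columns $\Delta_i$. Applying a linear map to all members multiplies each seminorm by at most the norm of the map. Each seminorm is subadditive under concatenation of vectors.

\begin{lemma}\label{rowwise}
Suppose the vectors consist of rows $v_j\in\R^r$. Apply to row $j$ a map $\varphi_j$ whose derivative is bounded by $B$ and is $B$-Lipschitz on a convex set containing row $j$ of every member. The seminorms of the resulting family satisfy
\[
\sn_1'\le B\sn_1,\qquad \sn_2'\le B\sn_2,\qquad \sn_3'\le B(1+\sqrt r\,\sn_1)\sn_3,\qquad \sn_4'\le B(1+\sn_1)\sn_4+B\sqrt r\,\sn_2\sn_3 .
\]
\end{lemma}
\begin{proof}
The first two bounds follow from the Lipschitz property. Let $\Delta_{ij}$ be row $j$ of $\Delta_i$. Then
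\begin{equation}\label{sums}
\sum_j|\Delta_{ij}|^2\le\sn_1^2,\qquad \sum_i|\Delta_{ij}|^2\le r\,\sn_3^2 .
\end{equation}
The second bound holds because its left side is the squared Frobenius norm of a submatrix with $r$ rows.

By Taylor's theorem, the new difference is $D\varphi_j(v_j)\Delta_{ij}+e_{ij}$ with $|e_{ij}|\le B|\Delta_{ij}|^2$. The linear terms form a matrix of norm at most $B\sn_3$. The norm of the matrix of remainders is at most that of the scalar matrix $(|e_{ij}|)$. By Schur's test and \eqref{sums}, this is at most $B\sqrt r\,\sn_1\sn_3$. This proves the third bound.

The new difference also equals $\int_0^1D\varphi_j(v_j-s\Delta_{ij})\Delta_{ij}\,\mathrm ds$. Subtract the same expression for the barred vectors. The result has norm at most
\[
B(1+|\Delta_{ij}|)\,|\Delta_{ij}-\bar\Delta_{ij}|+B\,|v_j-\bar v_j|\,|\Delta_{ij}| .
\]
Take the Euclidean norm over $(i,j)$ and use \eqref{sums} to get the fourth bound.
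\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Section~\ref{general}}

\subsubsection{Proof of Theorem~\ref{main}}
Let $Z^+$ and $Z^-$ be independent copies of $Z$, independent of $\varepsilon$. Realize $Z_i=Z_i^{\varepsilon_i}$ and $Z_i'=Z_i^{-\varepsilon_i}$. Define
\[
h_i=g_i(Z_1,\dots,Z_i^+,\dots,Z_N)-g_i(Z_1,\dots,Z_i^-,\dots,Z_N).
\]
Given $Z^\pm$, this is a function of $\varepsilon$ that does not depend on $\varepsilon_i$. We have $\varepsilon_ih_i=g_i(Z)-g_i(Z^i)$, $|h|=U$ and $|\nabla h|=V/2$. Since $\E[g_i(Z^i)\mid Z]=0$,
\[
\sum_ig_i(Z)=\E\Big[\sum_i\varepsilon_ih_i\ \Big|\ Z\Big].
\]
The theorem follows from Jensen's inequality and Lemma~\ref{cube}. \qed

\subsubsection{Proof of Proposition~\ref{sharp}}
Fix an integer $\kappa\ge3$ with $2C_1\sqrt{3\log\kappa/\kappa}\le1/(2e)$. For an integer $r\ge1$, let $N=\kappa r$ and $p=3r\log\kappa$. Let $\mathcal C\subseteq\{\pm1\}^N$ be a maximal set with pairwise Hamming distances at least $2r+2$. Balls of radius $3r$ around its points cover the cube. Each has at most $(e\kappa/3)^{3r}\le e^p$ points, so $\mathcal C$ has density at least $e^{-p}$.

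Let $Z$ be uniform on the cube, let ${\rm dist}_i$ be the Hamming distance ignoring coordinate $i$, and put
\[
g_i(z)=z_ih_i(z),\qquad h_i(z)=\sum_{x\in\mathcal C}x_i\big(1-{\rm dist}_i(z,x)/r\big)_+ .
\]
At two adjacent points, at most one $x\in\mathcal C$ contributes in total. So $|h_i|\le1$, and one flip changes $h_i$ by at most $1/r$. Hence $U\le2\sqrt N$ and $V\le2\kappa$.

On $\mathcal C$ we have $\sum_ig_i=N$, so $\Lp{\sum_ig_i}{p}\ge N/e$. By the choice of $\kappa$, $2C_1\sqrt{pN}\le N/(2e)$. With $c=1/(12e\log\kappa)$ we also have $2cp\kappa=N/(2e)$. \qed

\subsubsection{Proof of Theorem~\ref{trans}}
Draw $2m$ nodes $z_i^+,z_i^-$ without replacement, independently of $\varepsilon\in\{\pm1\}^m$. Realize Definition~\ref{beta} by $a_i=z_i^{\varepsilon_i}$ and $b_i=z_i^{-\varepsilon_i}$. The function
\[
h_i=\ell(S\setminus a_i;z_i^+)-\ell(S\setminus a_i;z_i^-)
\]
does not depend on $\varepsilon_i$. Flipping $\varepsilon_j$ replaces $S$ by $S^j$. Thus $|h|\le\sqrt m$ and $|\nabla h|\le m\beta$.

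Given $(a_1,\dots,a_m)$, each $b_i$ is uniform outside $S$. Therefore
\[
\E\Big[\frac1m\sum_i\varepsilon_ih_i\ \Big|\ a_1,\dots,a_m\Big]=\Rloo-\tilde R,\qquad \tilde R=\frac1{mu}\sum_{a\in S}\sum_{z\notin S}\ell(S\setminus a;z).
\]
By Cauchy--Schwarz, $|\tilde R-R_u|\le\beta$. Jensen's inequality and Lemma~\ref{cube} now give
\[
\Lp{R_u-\Rloo}{p}\le\sqrt{p/m}+Cp\Lp{\beta}{2p}.
\]
A random variable exceeds $e$ times its $L^p$ norm in absolute value with probability at most $e^{-p}=\delta$. Finally, $R_u-\Rloo=R_u-R_m-\cI$. \qed

\subsubsection{Proof of Corollary~\ref{knn}}
The second term of $\beta^2$ is at most $k/m$. For the first term, condition on the pairs $z_j^\pm$ of the previous proof, and fix $i$ and $z\in\{z_i^+,z_i^-\}$. Order the other pairs by their higher ranked member in the ranking of $z$. These members belong to $S$ independently with probability $1/2$.

Once $k$ of them have belonged to $S$, flipping a later pair cannot change the top $k$ nodes of $S\setminus a_i$. So the number of $j$ with a nonzero summand is at most the number $G$ of fair coin tosses needed for $k$ heads. Since $\E(4/3)^G=2^k$, we have $\Lp{G}{p}\le C(k+p)$. Minkowski's inequality gives $\Lp{\beta^2}{p}\le C(k+p)/m$. Apply Theorem~\ref{trans}. \qed

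\subsection{Proof of Section~\ref{cases}}
From now on $C$ depends only on $\mathcal F$.

\subsubsection{Proof of Theorem~\ref{gnn}}
\textbf{Part A: one gradient evaluation.} Use the coordinates $v=(\Omega\W,\sqrt n\,\theta)$. For $\xi\in[0,1]^n$, put
\[
G_t(v,\xi)=\nabla_v\sum_j\xi_j\omega_{t,j}\ell_j(v),\qquad F(v)=(\ell_j(v))_{j\in[n]}.
\]
We work on the convex region $|\theta|\le c_W$. We claim that $G_t$ and $F$ are computed by at most $C$ operations. Each is a concatenation, a linear map of norm at most $C$, or a row-wise map as in Lemma~\ref{rowwise} with $B,r\le C$.

The map $\Omega\W\mapsto\Xb\W$ has norm at most one. The map that sends $\sqrt n\,\theta$ to $n$ copies of $\theta$, one per node, is an isometry. The forward pass then alternates row-wise maps with multiplication by $\At$. Since $\sigma_0$ is bounded and $\Vert\At\Vert_\infty\le C$, all rows of all $\bH^{(l)}$ and $\At\bH^{(l)}$ are bounded by $C$. So are the losses.

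The backward pass starts from the rows $\xi_j\omega_{t,j}\nabla\psi_{y_j}(\bH^{(L)}_{j*})$. It multiplies rows by transposed Jacobians of the $\phi_l$ and of $\sigma_0$, multiplies by $\At^\top=\At$, and adds. Its rows are again bounded by $C$. It ends with the adjoints of the two initial linear maps.

All the row-wise maps used are $C^2$. Their arguments lie in balls of radius $C$, except for the argument of $\sigma_0$ and $D\sigma_0$, where Assumption~\ref{smooth} gives global bounds. This proves the claim. In particular, $G_t$ is $C$-Lipschitz in $(v,\xi)$.

For a family, write $\mathsf a=\sn_1+\sn_2$ and $\mathsf b=\sn_3+\sn_4$. Lemma~\ref{rowwise} gives $\mathsf a'\le B\mathsf a$ and $\mathsf b'\le B(1+\sqrt r\,\mathsf a)\mathsf b$. By the claim, applying $G_t$ or $F$ to a family yields
\begin{equation}\label{step}
\mathsf a'\le C\mathsf a,\qquad \mathsf b'\le C(1+\mathsf a)^C\,\mathsf b .
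\end{equation}

\textbf{Part B: the whole trajectory.} Fix $S$ and $S^j$. Any quantity that depends on the training set $J$ defines a family. Its unbarred members are the values at $S$ and $S\setminus i$, and its barred members are the values at $S^j$ and $S^j\setminus i$. For the indicator $\xi=\mathbf 1_J$, all four seminorms are at most $\sqrt2$. For the initial point $v^{(1)}$ they are zero.

Unrolling the momentum gives
\begin{equation}\label{unroll}
v^{(t+1)}=v^{(1)}-\sum_{s\le t}\Gamma_{t,s}\,G_s(v^{(s)},\mathbf 1_J).
\end{equation}
Here $\Gamma_{t,s}$ multiplies the two blocks by $\eta_s'\Omega^2/m$ and $\eta_sn/m$, times $1+\rho+\dots+\rho^{t-s}$. By \eqref{tau}, $\Vert\Gamma_{t,s}\Vert\le\tau_s$. Let $\mathsf a_t$ and $\mathsf b_t$ refer to $v^{(t)}$. By \eqref{step},
\[
\mathsf a_{t+1}\le C\sum_{s\le t}\tau_s(1+\mathsf a_s),\qquad \mathsf b_{t+1}\le C\sum_{s\le t}\tau_s(1+\mathsf a_s)^C(1+\mathsf b_s).
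\]
The discrete Gronwall inequality gives first $1+\mathsf a_t\le e^{C\tau}$ and then $1+\mathsf b_t\le\exp(C\tau e^{C\tau})$. Applying \eqref{step} once more, all four seminorms of the final loss vector $(\ell(J;z))_{z\in[n]}$ are at most $K_0=\exp(Ce^{C\tau})$.

For this family and $i\ne j$,
\[
\ell(S\setminus a_i;z)-\ell(S^j\setminus a_i;z)=\big(\ell(S;z)-\ell(S^j;z)\big)-(\Delta_{a_i}-\bar\Delta_{a_i})_z .
\]
The pairs $\{a_i,b_i\}$ are disjoint. So the sum of the squares over $i\ne j$ and $z\in\{a_i,b_i\}$ is at most $2\sn_2^2+2\sn_4^2\le4K_0^2$. Summing over $j$, the first term of $\beta^2$ is at most $4K_0^2/m$. The second is at most $\sn_1^2/u\le K_0^2/m$. Thus $\beta^2\le5K_0^2/m$. The losses are bounded by $C$, so part (a) follows from Theorem~\ref{trans} after rescaling.

\textbf{Part C: proof of (b).} Run the backward pass for the single loss $\ell_i$. It starts with one nonzero row. Each operation on the node rows increases the sum of their norms by a factor at most $C$. Hence $|\nabla_{\W}\ell_i|\le Cc_X$ and $|\nabla_\theta\ell_i|\le C$. In the new coordinates,
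\[
|\nabla_v\ell_i|\le\gamma:=C\big(c_X/\Omega+n^{-1/2}\big).
\]
Let $x_t$ be the distance between the iterates $v^{(t)}$ for $S$ and for $S\setminus i$. By \eqref{unroll}, $x_{t+1}\le\sum_{s\le t}\tau_s(Cx_s+\gamma)$, so $x_t\le\gamma e^{C\tau}$. Therefore $|\ell(S\setminus i;i)-\ell(S;i)|\le\gamma^2e^{C\tau}$, which gives (b).

\textbf{Part D: proof of (c).} Fix a coordinate of $v$, and let $g\in\R^t$ list the corresponding coordinates of $G_1,\dots,G_t$ along the trajectory. Step $t$ of Adam subtracts $\tilde\eta\,f(g/\tilde\epsilon)$, where
\[
f(g)=\frac{\langle\alpha,g\rangle}{1+|\Lambda g|}.
\]
The vector $\alpha$ and the invertible diagonal matrix $\Lambda$ depend only on $t$ and the averaging parameters. The pair $(\tilde\eta,\tilde\epsilon)$ is $(\eta_t'\Omega,\ \epsilon'm/\Omega)$ on the first block and $(\eta_t\sqrt n,\ \epsilon m/\sqrt n)$ on the second. In both cases $\tilde\epsilon\ge1$ and $\tilde\eta/\tilde\epsilon\le\tau$.

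In the variable $x=\Lambda g$, with $\alpha'=\Lambda^{-1}\alpha$, the gradient of $f$ is
\[
\frac{\alpha'}{1+|x|}-\frac{\langle\alpha',x\rangle\,x}{|x|(1+|x|)^2}.
\]
It is bounded, extends continuously to zero, and has bounded derivative away from zero. So it is Lipschitz. Each Adam step is therefore a row-wise map with $r\le T$, whose constant $B$ depends only on $\tau$, $T$ and the averaging parameters. Applying \eqref{step} and Lemma~\ref{rowwise} for $T$ steps bounds the four seminorms of the final loss vector. We conclude as in Part B. \qed

\subsubsection{Proof of Proposition~\ref{short}}
Now $G_t=G$ does not depend on $t$, and $\Gamma_{t,s}=\Gamma_s$. Let $q_i(v)=\nabla_v\ell_i(v)=G(v,\mathbf 1_{\{i\}})$. Since $G$ is $C$-Lipschitz and $G(v,0)=0$, each $q_i$ is bounded by $C$ and is $C$-Lipschitz. For the same reason, $|G(v,\mathbf 1_S)|\le C\sqrt m$. We also have
\begin{equation}\label{avg}
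\sum_{i\in S}|q_i(v)-q_i(\bar v)|^2\le C|v-\bar v|^2 .
\end{equation}
To see this, apply $G$ to the family with unbarred members $(v,\mathbf 1_S)$, $(v,\mathbf 1_{S\setminus i})$ and barred members $(\bar v,\mathbf 1_S)$, $(\bar v,\mathbf 1_{S\setminus i})$. Initially $\sn_1=\sn_3=1$, $\sn_2=|v-\bar v|$ and $\sn_4=0$. By Lemma~\ref{rowwise}, $\sn_1$ and $\sn_3$ stay below $C$, while $\sn_2$ and $\sn_4$ stay below $C|v-\bar v|$. The final $\sn_4^2$ is the left side of \eqref{avg}.

Let $v^{(t)}$ be the iterates for $S$, and let $v^{(t)}+x_i^{(t)}$ be those for $S\setminus i$. As in Part C, \eqref{unroll} and $\tau\le1$ give $|x_i^{(t)}|\le C\tau$. Using \eqref{unroll} again,
\[
x_i^{(T+1)}=\sum_t\Gamma_t\,q_i(v^{(t)})+\mathcal{O}(\tau^2).
\]
By Taylor's theorem,
\[
\ell(S\setminus i;i)-\ell(S;i)=\sum_t\big\langle q_i(v^{(T+1)}),\Gamma_t\,q_i(v^{(t)})\big\rangle+\mathcal{O}(\tau^2).
\]
Since $|v^{(t)}-v^{(1)}|\le C\tau\sqrt m$, inequality \eqref{avg} gives $\frac1m\sum_{i\in S}|q_i(v^{(t)})-q_i(v^{(1)})|\le C\tau$. After averaging over $i\in S$, we may therefore evaluate both gradients at $v^{(1)}$ with a further error $\mathcal{O}(\tau^2)$. Finally,
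\[
\langle q_i,\Gamma_t\,q_i\rangle=\frac{\eta_t'|\nabla_{\W}\ell_i|^2+\eta_t|\nabla_\theta\ell_i|^2}{m},
\]
which gives the stated formula. \qed

\end{document}
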